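# The Storage Capacity of the Wide Tree Committee Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica calculations predict that a tree committee machine with $K$ sign hidden units stores about $\frac{16}{\pi}\sqrt{\ln K}$ random patterns per weight. For Gaussian inputs, with the input dimension sent to infinity before $K$, we prove that the capacity instead converges to a finite number $\alpha_\infty$. This number is given by a variational formula and lies between $3.3$ and $9.6$. In the same limit and below $\alpha_\infty$, the Gardner volume is given by the Gaussian theory of committee machines, provided arbitrarily many steps of replica symmetry breaking are allowed. With any fixed number of steps, that theory yields an infinite capacity.

## 1. The tree committee machine

The machine has an odd number $K$ of hidden units, each with its own input $\xi_k\in\mathbb R^N$ and its own unit weight vector $J_k$. Its output is the sign of
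$$Y(J,\xi)=K^{-1/2}\sum_{k=1}^K\operatorname{sgn}(J_k^T\xi_k).$$
There are $n=KN$ weights. The training set consists of $P=\lfloor\alpha n\rfloor$ independent standard Gaussian inputs $\xi^\mu$ with independent unbiased labels $\tau^\mu=\pm1$. The Gardner volume is
$$V=\int dJ\prod_{\mu=1}^P\Theta\big(\tau^\mu Y(J,\xi^\mu)\big),$$
where $dJ$ is the uniform probability measure on the product of the $K$ spheres. We disregard weights for which a hidden field vanishes, so the training set can be stored exactly when $V>0$. Since $Y$ is odd in $\xi$, we may set $\tau^\mu=1$.

The replica symmetric capacity grows like $\sqrt K$ [4, 7], which violates the rigorous $O(\ln K)$ bound of Mitchison and Durbin [9]. The accepted value $\frac{16}{\pi}\sqrt{\ln K}$ is due to Monasson and Zecchina [10]. Further rigorous upper bounds at fixed width were obtained by Stojnic [16]. For more regular activation functions, replica calculations predict a finite capacity at infinite width [2, 19], and the sign function is regarded as an exception.

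Our starting point is Urbanczik's account [18]. He treats $Y$ as a Gaussian field and finds an infinite capacity, both in replica symmetry and with one step of replica symmetry breaking (RSB). He then asks whether further steps would change the result. We show that they do, and that with all steps included the Gaussian theory is exact.

Variational formulas for a single perceptron with a bounded potential were recently given in [13]; see also [5]. I do not use these results, and I claim no priority for the general strategy of Section 4, which combines Mourrat's contact point argument [11] with the scheme of Aizenman, Sims and Starr [1]. Such a formula does not by itself determine the capacity of a wide tree, because the limits of large width and zero temperature have to be interchanged. This is done in Sections 5 and 6. The fully connected machine is not treated.

## 2. The Gaussian theory with many steps

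Two sign units whose weights have overlap $q$ have output correlation
$$\rho(q)=\tfrac2\pi\arcsin q .$$
Let $\nu$ be a probability measure on $[0,1]$ with distribution function $x$, and let $\nu^e$ be its image under $\rho$. The entropy term is
$$G_s(\nu)=\frac12\int_0^1\Big(\frac1{\lambda(q)}-\frac1{1-q}\Big)dq,\qquad \lambda(q)=\int_q^1x(q')\,dq'. \tag{1}$$
Its integrand is nonnegative.

Suppose $\nu$ has finitely many atoms $q_0<\dots<q_L$, and put $m_l=\nu[0,q_l)$. For a potential $u$ and a standard Gaussian $z$, define
$$f_L(y)=\ln\mathbb E\,e^{u(y+\sqrt{1-q_L}\,z)},\qquad f_{l-1}(y)=\frac1{m_l}\ln\mathbb E\,e^{m_lf_l(y+\sqrt{q_l-q_{l-1}}\,z)}, \tag{2}$$
and $\mathcal E_u(\nu)=\mathbb Ef_0(\sqrt{q_0}\,z)$. The energy term is $G_r^u(\nu)=\mathcal E_u(\nu^e)$.

If $q_L<1$ we call $\nu$ a *scheme* with $L$ steps. We set
$$s^u(\alpha)=\inf_{\text{schemes}}\big[G_s(\nu)+\alpha G_r^u(\nu)\big].$$
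For $u=\ln\Theta$ the superscript is dropped, and $s_L(\alpha)$ denotes the infimum over schemes with at most $L$ steps. The cases $L=0,1$ are those of [18].

The capacity formula involves a control problem. A *profile* is a nondecreasing function $x:[0,1)\to[0,\infty)$ with $0<\int x\,d\rho<\infty$. Let $X_q$ be a Brownian motion run with the clock $\rho(q)$. With $\lambda$ as in (1), put
$$\mathcal S(x)=\frac12\int_0^1\frac{dq}{\lambda(q)},\qquad 
\mathcal C(x)=\inf\Big\{\frac12\mathbb E\int_0^1\frac{v^2}{x}\,d\rho\;:\;X_1+\int_0^1v\,d\rho\ge0\ \text{ a.s.}\Big\}.$$
Drifts $v$ are always progressively measurable and vanish where $x$ does. Define
$$\boxed{\ \alpha_\infty=\inf\{\mathcal S(x)/\mathcal C(x):\ x\text{ a profile with }\mathcal S(x)<\infty\}.\ }$$

**Theorem 1.** *In the model of Section 1 the following hold.*

*(a) If $0<\alpha<\alpha_\infty$, then $s(\alpha)$ is finite. For every $\varepsilon>0$ and every odd $K\ge K_0(\alpha,\varepsilon)$,*
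$$\lim_{N\to\infty}\Pr\big(|n^{-1}\ln V-s(\alpha)|\le\varepsilon\big)=1 .$$

*(b) If $\alpha>\alpha_\infty$, then $s(\alpha)=-\infty$. For every odd $K\ge K_0(\alpha)$, $\Pr(V=0)\to1$ as $N\to\infty$.*

*(c) $3.3<\alpha_\infty<9.6$.*

So a wide tree stores more per weight than a perceptron, but only by a bounded factor.

**Theorem 2.** *For every $L\ge0$ and $\alpha>0$, $s_L(\alpha)$ is finite. There are positive constants $c_L,C_L$ such that, for all sufficiently large $\alpha$,*
$$c_L\,\alpha^2\le\ln^{(L)}\big(-s_L(\alpha)\big)\le C_L(\alpha\ln\alpha)^2,$$
*where $\ln^{(L)}$ is the $L$-fold iterated logarithm.*

We need two standard representations of (2). For the first, let $(w_a)$, $a\in\mathbb N^L$, be the Ruelle cascade with parameters $m_1,\dots,m_L$. Let $a\wedge a'$ be the depth of the last common ancestor, and let $g_a$ be a centered Gaussian field with covariance $q_{a\wedge a'}$. Then [14, Ch. 2]
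$$\mathcal E_u(\nu)=\mathbb E\ln\sum_aw_a\,\mathbb E_z\,e^{u(g_a+\sqrt{1-q_L}\,z)}, \tag{3}$$
and the same holds for vector valued fields.

For the second, note that (2) solves the Parisi equation $\partial_qf+\frac12(f''+xf'^2)=0$ with $f(1,\cdot)=u$. For bounded Lipschitz $u$, Itô's formula then gives, as in [3],
$$G_r^u(\nu)=\sup_v\mathbb E\Big[u\Big(X_1+\int v\,d\rho\Big)-\frac12\int\frac{v^2}x\,d\rho\Big]. \tag{4}$$

Write $\nu\preceq\nu'$ if $\int(q-t)_+d\nu\le\int(q-t)_+d\nu'$ for all $t\in[0,1]$. This is the increasing convex order. Since $\rho$ is increasing and convex on $[0,1]$, the map $\nu\mapsto\nu^e$ preserves it.

**Lemma 1.** *For bounded Lipschitz $u$, $\mathcal E_u$ extends to a weakly continuous function on all probability measures on $[0,1]$. If $\nu\preceq\nu'$, then $\mathcal E_u(\nu')\le\mathcal E_u(\nu)$.*

*Proof.* By uniform approximation we may take $u$ smooth. For finitely supported measures, let $f$ solve the Parisi equation with $x_\theta=(1-\theta)x+\theta x'$, and let $y_q$ be the diffusion started at $0$ with drift $x_\theta f'$. Differentiating the equation in $\theta$ gives
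$$\partial_\theta f(0,0)=\frac12\int_0^1(x'-x)(q)\;\mathbb E f'(q,y_q)^2\,dq .$$
Differentiating it in $y$ shows that $f'(q,y_q)$ is a martingale bounded by $\operatorname{Lip}(u)$. Hence $\mathcal E_u$ is Lipschitz for the $L^1$ distance of distribution functions.

The second moment of the martingale is nonnegative and nondecreasing, and $\nu\preceq\nu'$ means that $\int_t^1(x'-x)\le0$ for all $t$. So the derivative is nonpositive. For general measures, round $\nu$ down and $\nu'$ up. ∎

## 3. The structure of the overlaps

In this section and the next, $K$ is fixed while $N\to\infty$, and $u$ is bounded and Lipschitz. Brackets denote Gibbs averages. For replicas $J^a,J^b$ we write $R_k^{ab}=(J_k^a)^TJ_k^b$ and $R^{ab}=K^{-1}\sum_kR_k^{ab}$.

Enumerate the pairs $(\omega_j,p_j)$ with $\omega_j\in([0,1]\cap\mathbb Q)^K$ and integer $p_j\ge1$. Let $h_j(J)$ be independent centered Gaussian fields with covariances $Q_j^{ab}=(K^{-1}\sum_k\omega_{jk}R^{ab}_k)^{p_j}$. For $\theta\in[0,3]^{\mathbb N}$ and $c_j=2^{-j-p_j}$, put
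$$h_\theta=N^{3/8}\sum_jc_j\theta_jh_j,\qquad \Pi(\theta)=4N^{3/4}\sum_jc_j^2(\theta_j-1)^2 .$$
Let $Z(\theta)$ be a partition function whose Hamiltonian is $h_\theta$ plus an independent part, and let $\phi(\theta)=\mathbb E\ln Z(\theta)-\Pi(\theta)$. Gaussian integration by parts gives
$$0\le\partial_j\mathbb E\ln Z\le2N^{3/4}c_j^2\theta_j .$$
So the perturbation changes $\mathbb E\ln Z$ by $o(N)$, and every maximizer of $\phi$ lies in $[1,2]^{\mathbb N}$. The next lemma is a form of Mourrat's argument [11].

**Lemma 2.** *Suppose $\operatorname{Var}\ln Z(\theta)=O(N)$ uniformly in $\theta$. If $\theta=\theta^N\in[1,2]^{\mathbb N}$ satisfies $\phi(\theta)\ge\max\phi-O(1)$, then for all $j$, all $m\ge2$ and all bounded functions $f$ of the overlaps of $m$ replicas,*
$$m\,\mathbb E\langle fQ_j^{1,m+1}\rangle-\mathbb E\langle f\rangle\,\mathbb E\langle Q_j^{12}\rangle-\sum_{b=2}^m\mathbb E\langle fQ_j^{1b}\rangle\to0. \tag{5}$$

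*Proof.* Put $\Delta=N^{3/8}c_jh_j-\partial_j\Pi(\theta)$, $y=N^{-1/8}$ and $L_\pm=\ln\langle e^{\pm y\Delta}\rangle$. Up to a constant, $L_\pm$ is the change of $\ln Z$ when $\theta_j$ is moved by $\pm y$. Near maximality gives $\mathbb EL_\pm\le4N^{3/4}y^2+O(1)$, and the variance bound then gives $\mathbb E(L_\pm)_+=O(\sqrt N)$.

By Jensen's inequality, $y\langle|\Delta|\rangle\le\ln2+(L_+)_++(L_-)_+$. So $\mathbb E\langle|\Delta|\rangle=O(N^{5/8})$. By Gaussian integration by parts, $\mathbb E\langle f\Delta(J^1)\rangle-\mathbb E\langle f\rangle\mathbb E\langle\Delta\rangle$ equals $-N^{3/4}c_j^2\theta_j$ times the left side of (5). ∎

These are the multi-species Ghirlanda–Guerra identities. We use two theorems of Panchenko about any limit in law of overlap arrays satisfying them.

- One has $R^{ab}\ge0$ and $R_k^{ab}=\Psi_k(R^{ab})$ with nondecreasing Lipschitz functions $\Psi_k:[0,1]\to[0,1]$ [15].
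- The off-diagonal array $(R^{ab})$ is a limit in law of overlap arrays sampled from Ruelle cascades [14, Ch. 2].

Let $G_s^\sigma$ be (1) with $\sigma^2$ added to both denominators. It is continuous and convex in $\nu$, and it increases to $G_s$ as $\sigma\downarrow0$.

**Lemma 3.** *There are numbers $\epsilon_K\to0$, depending only on $u$, with the following property. Suppose (5) holds and the overlap array converges in law. Let $\nu_k$ and $\pi$ be the limit laws of $R^{12}_k$ and of $K^{-1}\sum_k\rho(R_k^{12})$. Then, for new independent inputs,*
$$\Big|\lim_N\mathbb E\ln\Big\langle \exp\sum_{\mu=1}^du(Y(J,\xi^\mu))\Big\rangle-d\,\mathcal E_u(\pi)\Big|\le d\,\epsilon_K, \tag{6}$$
$$\lim_N\mathbb E\ln\Big\langle\prod_k\sigma^{-1}e^{-(J_k^T\xi_k)^2/2\sigma^2}\Big\rangle=-\sum_kG_s^\sigma(\nu_k)-\frac K2\ln(1+\sigma^2). \tag{7}$$

*Proof.* Approximating the logarithm by polynomials shows that both expectations are continuous functions of the law of the array. In (7) one first truncates the logarithm. This is legitimate because, by Jensen's inequality, it is bounded in $L^2$ uniformly over all Gibbs measures.

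It therefore suffices to consider cascades, where (3) applies. The recursion (2) is additive over independent summands. So the expectation in (6) is $d$ times its value for $d=1$. The one in (7) is a sum of $K$ terms, which are computed in the Appendix.

For $d=1$, fix a polynomial that approximates $\ln$ on $[e^{-\|u\|_\infty},e^{\|u\|_\infty}]$. Each monomial involves $\mathbb E\prod_ae^{u(Y(J^a,\xi))}$ for a fixed number of replicas. The vector $(Y(J^a,\xi))_a$ is a normalized sum of $K$ independent, centered, bounded vectors. By Lindeberg's method it may be replaced by a Gaussian vector with covariance $K^{-1}\sum_k\rho(R^{ab}_k)$. The error is $o_K(1)$ uniformly in the overlaps, even when this covariance is singular. Now (3) gives (6). ∎

## 4. Finite temperature

Let $Z^u=\int dJ\exp\sum_{\mu\le P}u(Y(J,\xi^\mu))$. By bounded differences, $\operatorname{Var}\ln Z^u=O(N)$.

**Proposition 4.** *For bounded Lipschitz $u$,*
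$$\lim_{K\to\infty}\limsup_{N\to\infty}\big|n^{-1}\mathbb E\ln Z^u-s^u(\alpha)\big|=0 .$$

### 4.1 Adding a pattern

We first prove the upper bound. Fix a scheme $\nu$ and its cascade. Attach an independent standard Gaussian vector $z_{a|l}\in\mathbb R^n$ to every vertex of the tree, including the root. For $p\le P$ patterns and $b\in[0,\infty)^{L+1}$, set
$$Z_p(b,\theta)=\sum_aw_a\int dJ\,\exp\Big(\sum_{\mu\le p}u(Y(J,\xi^\mu))+\sum_{l=0}^L\sqrt{Nb_l}\;z_{a|l}^TJ+h_\theta(J)\Big).$$
Put $e_l=1-\int_{[q_l,1]}q\,d\nu$. The Appendix shows that, uniformly for bounded $b$,
$$n^{-1}\mathbb E\ln Z_0(b,\theta)\le G_s(\nu)+\tfrac12\sum_le_lb_l+o(1). \tag{8}$$

The invariance of cascades under reweighting [14] has two consequences.

- One has $\mathbb E\langle 1_{a\wedge a'\ge l}\rangle=\nu[q_l,1]$.
- Given the patterns, $h_\theta$ and the root field, $\ln Z_p$ is a constant plus the difference of two variables, each distributed as the logarithm of the total mass of the unnormalized cascade.

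By the second point the conditional variance of $\ln Z_p$ is $O(1)$. The conditional mean has variance $O(N)$, by bounded differences and the Gaussian Poincaré inequality. So Lemma 2 is available.

For $\delta>0$ define
$$\Gamma(p)=\max_{\theta,\;b\in[\delta,\bar b]^{L+1}}\Big[\mathbb E\ln Z_p(b,\theta)-\Pi(\theta)-\frac n2\sum_l(e_l+\delta)b_l\Big].$$
By (8) and the boundedness of $u$, for large $N$ every maximizer has $\sum b_l\le C/\delta$, with $C$ independent of $\bar b$. We take $\bar b=1+C/\delta$.

Consider any sequence $p=p(N)<P$, and let $(b,\theta)$ be a maximizer for $p+1$ patterns. In the system with $p$ patterns and these parameters,
$$\Gamma(p+1)-\Gamma(p)\le\mathbb E\ln\langle e^{u(Y(J,\xi^{p+1}))}\rangle. \tag{9}$$
The pair $(b,\theta)$ is within $2\|u\|_\infty$ of maximal for $p$ patterns, so (5) holds. Moreover, $\mathbb E\ln Z_p$ is convex in $\sqrt{b_l}$, and
$$\partial_{b_l}\mathbb E\ln Z_p=\tfrac n2\big(1-\mathbb E\langle R^{12}1_{a\wedge a'\ge l}\rangle\big).$$
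Increasing $\sqrt{b_l}$ by $N^{-1/2}$ and using near maximality, we obtain
$$\mathbb E\langle R^{12}1_{a\wedge a'\ge l}\rangle\ge\int_{[q_l,1]}q\,d\nu-\delta-o(1).$$
Given $t\le q_L$, take the least $l$ with $q_l\ge t$ and use $(R^{12}-t)_+\ge(R^{12}-t)1_{a\wedge a'\ge l}$. This shows that every limit law $\nu'$ of $R^{12}$ belongs to
$$\mathcal M_\delta=\Big\{\nu':\int(q-t)_+d\nu'\ge\int(q-t)_+d\nu-\delta\ \text{ for all }t\in[0,1]\Big\}.$$

In the limit all $R_k^{12}$ are nonnegative, so $K^{-1}\sum_k\rho(R_k^{12})\ge\rho(R^{12})$. By Lemmas 1 and 3, the limit superior of (9) is at most $\max_{\mathcal M_\delta}G_r^u+\epsilon_K$. Since the sequence $p(N)$ was arbitrary, this bound is uniform in $p$.

Adding independent centered fields increases $\mathbb E\ln Z$, so $\mathbb E\ln Z^u\le\Gamma(P)+O(\delta n)$. By (8), $\Gamma(0)\le nG_s(\nu)+o(n)$. As $\delta\downarrow0$, compactness and Lemma 1 give $\max_{\mathcal M_\delta}G^u_r\to G_r^u(\nu)$. Summing (9) and minimizing over $\nu$, we find
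$$\limsup_N n^{-1}\mathbb E\ln Z^u\le s^u(\alpha)+\alpha\epsilon_K .$$

### 4.2 Removing a dimension

For the lower bound we use that restricting each $J_k$ to a random hyperplane lowers $N$ by one. This restriction acts like one more pattern, and (7) shows that it produces the entropy term.

First replace $u(K^{-1/2}\sum_k\operatorname{sgn}y_k)$ by a function $U\in C_c^\infty(\mathbb R^K)$ with $\|U\|_\infty\le\|u\|_\infty$, at Gaussian $L^1$ distance at most $\eta$. In any Gibbs measure, this replacement changes the expected contribution of one pattern by at most $e^{2\|u\|_\infty}\eta$. Let $Z_{N,P}(\theta)$ be the resulting partition function, with the perturbation $h_\theta$ and without a cascade.

In dimension $N+1$, take independent standard Gaussian vectors $g_k$ and write
$$J_k=t_k\,g_k/|g_k|+\sqrt{1-t_k^2}\,J_k',\qquad W=\prod_k\sigma^{-1}e^{-(J_k^Tg_k)^2/2\sigma^2},$$
where $J'_k$ is a unit vector orthogonal to $g_k$. Let $Z(t)$ be the integral over $J'$ at fixed $t$. Then
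$$Z_{N+1,P}\langle W\rangle=M\,\mathbb E_tZ(t),\qquad M=\int W\,dJ,$$
where $\mathbb E_t$ refers to the law of $t$ under $W\,dJ/M$. The density of $t_k$ is a Gaussian density times a decreasing function of $|t_k|$, so $\mathbb E_tt_k^2\le\sigma^2/|g_k|^2$. Under $dJ$ the variable $\sqrt N t_k$ is asymptotically standard Gaussian, so $\mathbb E\ln M\to-\frac K2\ln(1+\sigma^2)$.

On the slice, each overlap is $t_k^2+(1-t_k^2)R_k'$, which differs from $R'_k$ by at most $2t_k^2$. The self-overlaps do not change. Gaussian interpolation, in the pattern fields and in $h_\theta$, therefore gives
$$|\mathbb E\ln Z(t)-\mathbb E\ln Z(0)|\le CN\sum_kt_k^2,\qquad C=C(K,\alpha,U).$$
By rotational invariance, $Z(0)$ has the law of $Z_{N,P}$, except that the variance of $h_\theta$ differs by $o(1)$. Jensen's inequality now yields, uniformly in $\theta$ and with a new constant $C$,
$$\mathbb E\ln Z_{N+1,P}-\mathbb E\ln Z_{N,P}\ge-\mathbb E\ln\langle W\rangle-\tfrac K2\ln(1+\sigma^2)-C\sigma^2-o(1). \tag{10}$$

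Let $P_N=\lfloor\alpha KN\rfloor$, and let $A_N=\max_\theta[\mathbb E\ln Z_{N,P_N}-\Pi]$ be attained at $\theta^N$. Choose a subsequence along which
$$A_{N+1}-A_N\le\liminf_N A_N/N+o(1)$$
and $d=P_{N+1}-P_N$ is constant.

Consider the system of dimension $N+1$ with $P_N$ patterns. Since $W\le\sigma^{-K}$, (10) shows that its value of $\phi(\theta^N)$ is at least $A_N-O(1)$. Its maximum of $\phi$ is at most $A_{N+1}+O(1)\le A_N+O(1)$. So Lemma 2 applies at $\theta^N$. Passing to a further subsequence and using (10), (7) and (6), we obtain
$$\liminf_N\frac{A_N}{KN}\ge\frac1K\sum_kG_s^\sigma(\nu_k)+\frac dK\big(\mathcal E_u(\pi)-\epsilon_K-e^{2\|u\|_\infty}\eta\big)-C\sigma^2 .$$

Site symmetry has not been assumed, so the $\nu_k$ may differ. Let $\bar\nu=K^{-1}\sum_k\nu_k$. By convexity, the first term is at least $G_s^\sigma(\bar\nu)$. By Jensen's inequality $\pi\preceq\bar\nu^e$, so $\mathcal E_u(\pi)\ge G_r^u(\bar\nu)$. Also $|d/K-\alpha|\le1/K$.

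As $\sigma\downarrow0$, compactness shows that $\min_\nu[G_s^\sigma+\alpha G_r^u]$ increases to $\inf_\nu[G_s+\alpha G_r^u]$. This infimum equals $s^u(\alpha)$, because rounding $\nu$ down to a fine grid in $[0,1)$ does not increase $G_s$. Letting $\eta\downarrow0$ afterwards gives
$$\liminf_Nn^{-1}\mathbb E\ln Z^u\ge s^u(\alpha)-o_K(1).$$
This proves Proposition 4. ∎

## 5. The critical load

This section concerns only the variational formulas. We write
$$\Lambda(q)=\int_q^1x\,d\rho,\qquad u_j(y)=-j\min(1,jy_-),\qquad H(\kappa)=\Pr(z>\kappa).$$
By monotone convergence in (2), $G_r^{u_j}\downarrow G_r$ for every scheme. Hence $s^{u_j}\downarrow s$.

**Lemma 5.** *Let $x_j\ge x$ be profiles with $\int(x_j-x)\,d\rho\to0$. Then*
$$\mathcal C_j:=\inf_v\mathbb E\Big[\frac12\int\frac{v^2}{x_j}d\rho-u_j\Big(X_1+\int v\,d\rho\Big)\Big]\longrightarrow\mathcal C(x).$$
*In particular, by (4), $G_r(\nu)=-\mathcal C(x)$ for every scheme.*

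*Proof.* Clearly $\mathcal C_j\le\mathcal C(x)$. Suppose $\mathcal C_j\to c<\infty$ along a subsequence, with nearly optimal drifts $v_j$. The endpoints $X_1+\int v_j\,d\rho$ are bounded in $L^2$. Their negative parts tend to $0$ in probability, hence in $L^1$.

Replace $v_j$ by $v_jx/x_j$. Its quadratic cost for $x$ is at most that of $v_j$ for $x_j$, and by Cauchy–Schwarz the endpoint changes by $o(1)$ in $L^2$. Both the cost and $\mathbb E(X_1+\int v\,d\rho)_-$ are convex and continuous in $v$. So a weak limit satisfies the constraint and costs at most $c$. ∎

### 5.1 Bounds on $\alpha_\infty$

Any drift satisfying the constraint has $\int v\,d\rho\ge-X_1$. By Cauchy–Schwarz,
$$\mathcal C(x)\ge\frac1{4\Lambda(0)}. \tag{11}$$

For an upper bound, suppose $\mathcal S(x)<\infty$ and fix $\kappa\ge0$. Put
$$M_q=\mathbb E[\max(\kappa,-X_1)\mid\mathcal F_q],\qquad U_q=\frac{M_0}{\Lambda(0)}+\int_0^q\frac{dM}\Lambda,\qquad v=xU .$$
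By the Clark–Ocone formula, $d\,\mathbb EM_q^2\le H(\kappa)\,d\rho$. Since $x$ and $\rho'$ are both nondecreasing, $\Lambda(q)\ge\lambda(q)(1-\rho(q))/(1-q)$. With $q=\cos\varphi$,
$$\frac{(1-q)\rho'(q)}{1-\rho(q)}=\frac{\tan(\varphi/2)}\varphi\le\frac2\pi .$$
Thus $\mathbb E\int v^2x^{-1}d\rho=M_0^2/\Lambda(0)+\int d\,\mathbb EM^2/\Lambda$ is finite. Moreover $\int_0^qv\,d\rho=M_q-\Lambda(q)U_q$ tends to $M_1$ in $L^2$, so $v$ satisfies the constraint. Therefore
$$\mathcal C(x)\le\frac{(\mathbb E\max(\kappa,z))^2}{2\Lambda(0)}+\frac2\pi H(\kappa)\,\mathcal S(x). \tag{12}$$

It remains to minimize $\mathcal S(x)\Lambda(0)$, a problem familiar from the ground states of spherical spin glasses [6]. Let $\psi(q)=4q/\pi$ for $q\le1/\sqrt2$, and let $\psi=\rho'$ beyond this point. Then $\psi$ is $C^1$ and $\psi\le\rho'$, so $\Lambda(0)\ge\int x\psi=\int\lambda\psi'$. By Cauchy–Schwarz,
$$2\mathcal S(x)\Lambda(0)\ge I^2,\qquad I=\int_0^1\!\sqrt{\psi'}=\sqrt{\frac2\pi}\Big(1+\frac{\pi/2+\ln(1+\sqrt2)}{\sqrt2}\Big)=2.181\ldots$$

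Equality holds for $\lambda=(\psi')^{-1/2}$. This function is constant up to $1/\sqrt2$. Beyond that point it decreases to $0$, with
$$\frac{\lambda''}{\lambda}=\frac{3-6q^2}{4q^2(1-q^2)^2}\le0,$$
so it does come from a profile. Now (11) gives $\alpha_\infty\le2I^2<9.52$. With $\kappa=1/2$, (12) gives $\mathcal C/\mathcal S<0.103+0.197$ for every profile with $\mathcal S<\infty$. This proves Theorem 1(c).

### 5.2 Below the critical load

A scheme always has $\mathcal S(x)=\infty$. It can be continued by an infinite hierarchy at little cost.

**Lemma 6.** *For $0<\delta<1/4$ there is $C_\delta$ such that every scheme admits a profile $\tilde x\ge x$ with*
$$\mathcal S(\tilde x)\le\frac{G_s(\nu)}{1-2\delta}+C_\delta,\qquad \mathcal C(x)\le(1+\delta)^2\,\mathcal C(\tilde x)+C_\delta .$$

*Proof.* Let $\bar q<1$ be the first point at which $x\ge\delta$, and put
$$\tilde x(q)=x(q)+\frac{\delta^2}3\Big(\frac{1-\bar q}{1-q}\Big)^{1/4}1_{q\ge\bar q}.$$
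Since $\tilde\lambda(q)\ge(1-q)\tilde x(q)$, the interval $[\bar q,1]$ contributes at most $6/\delta^2$ to $\mathcal S(\tilde x)$. Where $1-q\ge(1-\bar q)/\delta$, we have $\lambda\le2\delta(1-q)$ and hence
$$\frac1{\tilde\lambda}\le\frac1{1-2\delta}\Big(\frac1\lambda-\frac1{1-q}\Big).$$
On the rest of $[0,\bar q]$, the integral of $1/(1-q)$ is at most $\ln(1/\delta)$. This proves the first bound.

Since $\rho'(q)\sqrt{1-q}$ lies in $[\sqrt2/\pi,2/\pi]$, one has $\tilde\Lambda(\bar q)\le(1+\delta)\Lambda(\bar q)$. Let $\tilde v$ satisfy the constraint with finite cost for $\tilde x$, and let $A=\mathbb E[\int_{\bar q}^1\tilde v\,d\rho\mid\mathcal F_{\bar q}]$. Then
$$X_{\bar q}+\int_0^{\bar q}\tilde v\,d\rho+A\ge0,\qquad \mathbb EA^2\le\tilde\Lambda(\bar q)\,\mathbb E\int_{\bar q}^1\frac{\tilde v^2}{\tilde x}d\rho .$$
Let $v^0$ be the drift of the Doob transform that conditions the increment on $[\bar q,1]$ to be positive. It satisfies $\frac12\mathbb E\int(v^0)^2d\rho=\ln2$.

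Take $v=\tilde v$ before $\bar q$, and $v=xA/\Lambda(\bar q)+v^0$ afterwards. This drift satisfies the constraint. Its cost after $\bar q$ is at most
$$(1+\delta)\frac{\mathbb EA^2}{2\Lambda(\bar q)}+(1+\delta^{-1})\frac{\ln2}\delta,$$
which proves the second bound. ∎

For $\alpha<\alpha_\infty$, choose $\delta$ with $\alpha(1+\delta)^2\le(1-2\delta)\alpha_\infty$. Since $\alpha_\infty\mathcal C(\tilde x)\le\mathcal S(\tilde x)$, the lemma bounds $G_s+\alpha G_r$ from below uniformly over schemes. So $s(\alpha)$ is finite.

### 5.3 Above the critical load

Let $\alpha>\alpha_\infty$, and pick a profile with $\mathcal S(x)<\alpha\,\mathcal C(x)$. Apply Lemma 5 to $x_j=x+j^{-1}(1-q)^{-1/4}$, and fix $j$ with $\alpha\,\mathcal C_j>\mathcal S(x)$. Round $x_j$ down to a multiple of $1/(2j)$. The result $\hat x$ satisfies
$$x+(2j)^{-1}(1-q)^{-1/4}\le\hat x\le x_j .$$
The function $\min(\hat x/\beta,1)$ defines a scheme $\nu_\beta$. By (4), $G_r^{\beta u_j}(\nu_\beta)\le-\beta\,\mathcal C_j$. Moreover,
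$$\frac{G_s(\nu_\beta)}\beta\le\frac12\int_{\{\hat x<\beta\}}\frac{dq}{\int_q^1\min(\hat x,\beta)} .$$
The integrand is at most $2j(1-q)^{-3/4}$, so the right side tends to $\mathcal S(\hat x)\le\mathcal S(x)$. Hence there is $c>0$ with
$$s^{\beta u_j}(\alpha)\le-c\beta\quad\text{for all large }\beta. \tag{13}$$
In particular $s(\alpha)=-\infty$.

## 6. Back to the Gardner volume

### 6.1 Below capacity

We have to bound the effect of one hard constraint. Estimates of this kind for a single perceptron are due to Talagrand [17] and to Nakajima and Sun [12]. Here the constant must not depend on $K$.

**Lemma 7.** *For every $B>0$ there is $C_B$ with the following property. Let $G$ range over the probability measures with density at most $e^{Bn}$ with respect to $dJ$. Put $p=G(Y(J,\xi)>0)$ and $\ell=\min(\ln(1/p),Bn)$. Then, for every odd $K\ge25$,*
$$\limsup_N\sup_G\mathbb E\,\ell^2\le C_B .$$

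*Proof.* **Step 1: independent noise in each unit.** Split $J_k=J_k^\parallel+J_k^\perp$, where $J_k^\parallel$ is the projection onto the top $d=\lfloor\sqrt N\rfloor$ eigenvectors of $\langle J_kJ_k^T\rangle$. Two replicas satisfy $\langle((J_k^{1\perp})^TJ_k^{2\perp})^2\rangle\le1/d$.

Let $\sigma_k=|J_k^\perp|$, and call $J$ *regular* if $\sum_k\ln(1/\sigma_k)\le3BK$. Under $dJ$, $\sigma_k^2$ has the law Beta$(\frac{N-d}2,\frac d2)$, so $\int\sigma_k^{-N/2}dJ=e^{o(N)}$. By Markov's inequality, the irregular $J$ have $G$-measure at most $e^{-Bn/2+o(N)}$.

For a Borel set $A\subset\mathbb R^K$, put $g_k=(J_k^\parallel)^T\xi_k$ and
$$p_A=G\big((J_k^T\xi_k)_k\in A\big),\qquad \pi_A(J)=\Pr\nolimits_z\big((g_k+\sigma_kz_k)_k\in A\big).$$
Let $\tilde p_A$ be the average of $\pi_A$ under $G$ conditioned on regularity. Then
$$\mathbb E(p_A-\tilde p_A)^2\to0\quad\text{uniformly in }G. \tag{14}$$
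Indeed, given the parallel parts of $\xi$, the indicator for a given $J$ has mean $\pi_A(J)$. By Gebelein's inequality, the indicators for two regular replicas have conditional covariance at most $e^{6BK}\max_k|(J_k^{1\perp})^TJ_k^{2\perp}|$, whose average tends to $0$.

**Step 2: a bound uniform in $K$.** Let $A$ be the set on which the majority of signs is positive, and fix a regular $J$. At least $3K/4$ of the $\sigma_k$ are at least $\sigma=e^{-12B}$. Define
$$M(a)=\sum_k\mathbb E_z\operatorname{sgn}(g_k+\sigma_k(z_k+a)),\qquad a_*=\inf\{a\ge0:M(a)\ge2\sqrt K\}.$$
After all $z_k$ are shifted by $a_*$, the set $A$ has probability at least $3/4$ by Chebyshev's inequality. Cauchy–Schwarz then gives $\pi_A\ge\frac9{16}e^{-Ka_*^2}$.

For $a\le1/\sigma$ we have $\mathbb EM(a)=\sum_k(1-2H(a\sigma_k))\ge Ka\sigma/2$. So Hoeffding's inequality gives
$$\Pr(a_*>a)\le\exp\big(-\tfrac12(\sqrt K\,a\sigma/2-2)_+^2\big),\qquad a\le1/\sigma .$$
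In particular, the event $a_*>1/\sigma$ has exponentially small probability in $K$. On it we use $a_*\le2+\max_k|g_k|/\sigma$, which holds for $K\ge25$. It follows that $\mathbb E(Ka_*^2)^2$ is bounded independently of $K$. By Jensen's inequality, $\mathbb E\ln^2\tilde p_A\le C_B$.

**Step 3: uniform integrability in $N$.** In this step constants may depend on $K$. For $G$ with density at most $e^{2Bn}$ and $0<c\le1/2$, let $T$ be the largest $t$ with $G(\min_kJ_k^T\xi_k\ge t)\ge c$. Then $e^{-2T}\le2\langle e^{-2\min_kJ_k^T\xi_k}\rangle$, so $\mathbb Ee^{-2T}\le2Ke^2$.

Apply Step 1 with $2B$ and $A=[2,\infty)^K$. Jensen's inequality bounds $\mathbb E\ln(1/\tilde p_A)$ in terms of $B$ and $K$. By (14), $\Pr(T<2)$ is therefore as small as we like for small $c$ and large $N$. So we can fix $c=c(B,K)$ such that $\mathbb Ee^{-T}\le1/2$ for all such $G$.

Return to a density at most $e^{Bn}$. For an integer $r\le\sqrt N$, write $\xi=r^{-1/2}\sum_{i\le r}\xi^{(i)}$ with independent standard Gaussian $\xi^{(i)}$. Condition $G$ successively on the events $\{\min_kJ_k^T\xi_k^{(i)}\ge T_i\}$, where $T_i$ is defined from the current measure. For large $N$ the density remains below $e^{2Bn}$, so $\mathbb Ee^{-\sum T_i}\le2^{-r}$. If $\sum T_i>0$, all hidden fields are positive on a set of $G$-measure at least $c^r$. Hence
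$$\Pr(p<c^r)\le2^{-r}\qquad(r\le\sqrt N).$$
Since also $\ell\le Bn$, the variables $\ell^2$ are uniformly integrable as $N\to\infty$. Together with (14) and Step 2, this proves the lemma. ∎

We now prove Theorem 1(a). Take $B>1+|s(\alpha)|$ and write $\operatorname{Ln}Z=\max(\ln Z,-Bn)$. In $Z^{u_j}$, replace the factors $e^{u_j}$ by $\Theta$ one at a time.

Let $Z'\le1$ be the partition function without the pattern being changed. If $Z'<e^{-Bn}$, the replacement leaves $\operatorname{Ln}Z$ unchanged. Otherwise Lemma 7 applies to the Gibbs measure of $Z'$, and $\operatorname{Ln}Z$ decreases by at most
$$\min(D/p,\ell),\qquad D=\langle e^{u_j(Y)}1_{Y<0}\rangle .$$
By the central limit theorem, $\mathbb ED\le2/j$ for large $K$. So for every fixed $t>0$ the expected decrease is at most $2e^t/j+\mathbb E\ell^2/t$.

Choose $t$ large, then $j$, then $K$. Proposition 4 and $s^{u_j}\downarrow s$ give
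$$\lim_{K\to\infty}\limsup_{N\to\infty}|n^{-1}\mathbb E\operatorname{Ln}V-s(\alpha)|=0 .$$
Deleting one pattern changes $\operatorname{Ln}V$ by at most $\ell$, so the Efron–Stein inequality gives $\operatorname{Var}\operatorname{Ln}V=O(N)$. Since $s(\alpha)>1-B$, part (a) follows. ∎

### 6.2 Beyond capacity

The bound (13) shows that $V$ is very small. To see that it vanishes, we show that any solution is surrounded by many approximate solutions.

**Lemma 8.** *For $\alpha,\eta>0$ there is $\vartheta\in(0,\frac12)$ such that, for every sufficiently large $K$, the following holds with probability tending to $1$ as $N\to\infty$. Whenever the angle between $J_k$ and $J'_k$ is at most $\vartheta$ for all $k$,*
$$\frac1P\sum_\mu|Y(J,\xi^\mu)-Y(J',\xi^\mu)|\le\eta .$$

*Proof.* For a fixed pair, the mean of the left side is at most $2\sqrt\vartheta$, because the units are independent. By symmetrization and contraction, its expected supremum is at most
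$$2\sqrt\vartheta+\frac{2\sqrt K}P\,\mathbb E\sup_{J_1,J_1'}\sum_\mu\varepsilon_\mu\big(\operatorname{sgn}(J_1^T\xi_1^\mu)-\operatorname{sgn}(J_1'^T\xi_1^\mu)\big),$$
where the $\varepsilon_\mu$ are independent random signs. The bracket is twice the difference of the indicators of two wedges. These wedges have probability at most $\vartheta$ and form a class of VC dimension $O(N)$.

For such a class, the local VC inequality [8, Prop. 2.1] states that
$$\mathbb E\sup_A\Big|\sum_\mu\varepsilon_\mu1_A(\xi_1^\mu)\Big|\le C\sqrt{PN\vartheta\ln(1/\vartheta)}+CN\ln(1/\vartheta)$$
with an absolute constant $C$. The expected supremum is thus at most
$$2\sqrt\vartheta+C'\sqrt{\frac{\vartheta\ln(1/\vartheta)}\alpha}+\frac{C'\ln(1/\vartheta)}{\alpha\sqrt K}.$$
Choose $\vartheta$ and then $K$ to make this smaller than $\eta/2$. Bounded differences finish the proof. ∎

Let $\alpha>\alpha_\infty$. Take $j$ and $c$ from (13), put $\eta=c/(2\alpha j^2)$, and take $\vartheta$ from Lemma 8. A cap of angle $\vartheta$ has measure at least $(\vartheta/\pi)^N$, and $u_j$ is $j^2$-Lipschitz. So, on the event of Lemma 8, the existence of a solution implies
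$$n^{-1}\ln Z^{\beta u_j}\ge\ln(\vartheta/\pi)-c\beta/2 .$$
Fix $\beta$ so large that (13) holds and $c\beta/2>1+\ln(\pi/\vartheta)$. For large $K$, Proposition 4 shows that the left side is at most $1-c\beta$ with probability tending to $1$. The two bounds are incompatible, which proves Theorem 1(b). ∎

## 7. Why no finite number of steps suffices

It remains to prove Theorem 2. We first construct good schemes. For large $\alpha$ put
$$y_1=\frac\alpha{8(L+1)^2},\qquad y_{l+1}=e^{y_1y_l},\qquad 1-q_{l-1}=y_l^{-2},\qquad m_l=\frac{y_l}{y_{L+1}} .$$
Since $1-\rho(q)\le\sqrt{1-q}$, we have $\Lambda(0)\le(L+1)/y_{L+1}$. From (1),
$$\frac{2G_s}{y_{L+1}}\le y_1+\sum_{l=1}^L\frac{2\ln y_{l+1}}{y_l}=(2L+1)y_1 .$$
By (11), $-s_L(\alpha)\ge\alpha\,y_{L+1}/(8(L+1))$. This gives the lower bound in Theorem 2.

For the other direction we may assume $\alpha\ge2$, because $s_L$ is nonincreasing. Write $\Lambda=\Lambda(0)\le1$. Apply Lemma 6 with $\delta=1/8$, and apply (12) to $\tilde x$ with $\kappa=\sqrt{2\ln6\alpha}$. For every scheme this yields
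$$G_s+\alpha G_r\ge\tfrac12G_s-a/\Lambda,\qquad a=C\alpha\ln\alpha .$$
So only schemes with $\Lambda G_s\le2a$ matter.

Let $y=x/\Lambda$, with positive values $y_1<y_2<\dots$. There are at most $L+1$ of them, and the last is $1/\Lambda$. If $\{y\ge y_l\}=[q',1]$, then $\int y\,d\rho=1$ implies
$$\int_{q'}^1y\,dq\le\frac1{\rho'(q')}\le\frac{\pi^2}4(1-\rho(q'))\le\frac3{y_l}.$$
Using this for $l=1$ and restricting (1) to $q\le1/2$, we get $y_1\le6(4a+1)$.

Next suppose $y_l\le\bar y$ with $\bar y\ge1$, and $y_{l+1}>1$. For $1-q\ge1/y_{l+1}$ we have $\int_q^1y\le4\bar y(1-q)$, so
$$4a\ge2\Lambda G_s\ge\Big(\frac1{4\bar y}-\Lambda\Big)\ln y_{l+1}\ge\frac{\ln y_{l+1}}{4\bar y}-1 .$$
Thus $1/\Lambda$ is at most the $L$-th iterate of $\bar y\mapsto e^{4(4a+1)\bar y}$ started at $6(4a+1)$. Since $G_s+\alpha G_r\ge-a/\Lambda$, this proves finiteness and the upper bound. ∎

Each step of RSB therefore adds one exponential to $-s_L(\alpha)$. In particular, the two-step solution does not merge with the one-step solution at large $\alpha$, which answers the question raised in [18]. The capacity of the Gaussian theory becomes finite only when the number of steps is unbounded.

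## Appendix: The entropy term

Both calculations rest on the identity
$$\frac1m\ln\mathbb E\exp\frac{m(y+\sqrt b\,z)^2}{2D}=\frac{y^2}{2(D-mb)}+\frac1{2m}\ln\frac D{D-mb},$$
which holds if $D<0$ or $D>mb$.

For (7), take $u(y)=-\ln\sigma-y^2/2\sigma^2$. Then $D=-\sigma^2-\lambda(q_l)$ at level $l$, and (2) gives
$$\mathcal E_u(\nu)=-\ln\sigma-\frac12\int_0^1\frac{dq}{\sigma^2+\lambda(q)}=-G_s^\sigma(\nu)-\tfrac12\ln(1+\sigma^2).$$

For (8) we may drop $h_\theta$. The average of an exponential over a centered sphere increases with the radius. Comparing with a Gaussian vector of covariance $D^{-1}\mathbf 1$, where $D\ge1$, gives
$$\int dJ_k\,e^{\sqrt N\,y^TJ_k}\le\frac{e^{|y|^2/2D}}{\Pr(\chi_N^2\ge DN)}=\exp\Big(\frac{|y|^2}{2D}+\frac N2(D-1-\ln D)+o(N)\Big),$$
uniformly for bounded $D$. Write $\lambda_l=\lambda(q_l)$, and choose $D_0=1/\lambda_0$, $D_l=D_{l-1}+m_lb_l$ and $D=D_L$. The cascade recursion bounds $2n^{-1}\mathbb E\ln Z_0$ by $F+o(1)$, where
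$$F=\frac{b_0}{D_0}+\sum_{l=1}^L\frac1{m_l}\ln\frac{D_l}{D_{l-1}}+D_L-1-\ln D_L .$$
On the other hand, $e_l=\lambda_l+m_lq_l$ and
$$2G_s=\frac{q_0}{\lambda_0}+\sum_{l=1}^L\frac1{m_l}\ln\frac{\lambda_{l-1}}{\lambda_l}+\ln\lambda_L .$$
With $m_{L+1}=1$ and $d_l=D_l\lambda_l$, summation by parts yields
$$2G_s+\sum_{l=0}^Le_lb_l-F=\sum_{l=1}^L\Big(\frac1{m_l}-\frac1{m_{l+1}}\Big)(d_l-1-\ln d_l)\ge0 .$$
This proves (8).
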